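# Filter design under magnitude and phase constraints: completeness of Bode's integral relations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when a stable minimum phase filter of unrestricted order can satisfy upper and lower bounds on both its magnitude and its phase. The four bounds are assumed to be imposed at every frequency, bounded on the Bode plot, piecewise rational and pointwise consistent. Bode's integral relations with square root kernels give necessary conditions.

For bounds which are rational on the whole axis, with total order $d$, we prove that the relations with kernels $\sqrt{P(s^2)/Q(s^2)}$, $\deg Q\le d$, are also sufficient. The number $d$ cannot be replaced by $3d/4$. This gives an exact finite dimensional test, which is not convex.

For piecewise rational bounds, sufficiency holds without the degree bound, provided that there is no frequency where the four bounds all jump inward or all jump outward. If there is one, the test fails only when the best margin is exactly zero. When the best margin is smaller than the pointwise one, the switches of the optimal response between the bounds accumulate at these frequencies and nowhere else. For continuous bounds, an order polylogarithmic in $1/\varepsilon$ achieves the best margin within $\varepsilon$.

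**Keywords** Filter design, gain-phase relations, loop shaping, $H_\infty$ optimization.

## 1 Introduction

### 1.1 Problem interest

Classical frequency design constrains both halves of the Bode plot. Disturbance rejection and noise attenuation bound the magnitude of a compensator, while stability margins bound its phase. The phase of a minimum phase filter is determined by its magnitude, so specifications which are harmless separately can be incompatible together.

Bode [1] expressed this coupling by integral relations, which are the usual way to prove that a specification cannot be met. This paper deals with the converse. If no such relation is violated, does a filter exist? Which relations have to be checked, and what is the best response?

### 1.2 Review of some previous results

Rossignol, Scorletti and Fromion [15] reduced fixed order design with free poles to Linear Matrix Inequalities, for magnitude bounds and, separately, for phase bounds. This extended the FIR approach of [17]. They list joint constraints among the needs of control design. However, their changes of variable for $F=N/D$, namely $(|N|^2,|D|^2)$ and $ND^*$, each discard what the other keeps. At fixed order, the related problem of scalar $H_\infty$ approximation is NP-hard [5]. Here the order is left free.

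Bode also computed responses whose magnitude is given on some intervals and whose phase is given on the others, such as his ideal cutoff. The general formula is due to Keldysh and Sedov [10]. It requires the intervals to be known. Under inequality constraints they are unknown, and it is not even clear that there are finitely many.

Horowitz [9] argued that an optimal loop lies on its bounds at every frequency. Helton and Howe [7] proved a general theorem of this kind. Uniqueness and regularity were developed for constraint sets with smooth boundaries, see [8, 16]. In the convex case, duality gives a test over all kernels in the Hardy space $H^1$, an infinite dimensional family. Our duality step is of this standard type. When the constraint sets have corners, rational data can have a nonrational optimum [12].

The closest finiteness results that we know concern other variational problems: the boundary obstacle problem of Lewy [11], and equilibrium measures in an analytic field [2]. From that subject we borrow the idea of squaring a function which is alternately real and imaginary.

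### 1.3 Proposed approach and contributions

At each frequency, the bounds confine $\log F$ to a rectangle. An optimal response travels along the boundary of this moving rectangle, and we count its visits to the corners. To our knowledge, the following results are new.

1. For rational bounds of order $d$, feasibility is decided exactly by Bode relations with fewer than $2d$ parameters (Theorem 3.1).
2. For piecewise rational bounds, whenever the best margin is below the pointwise one, we determine exactly where infinitely many switches occur (Theorem 3.2).
3. For continuous bounds, the count gives a priori estimates of the filter order (Theorem 4.1).

We do not compute the minimal order, and we claim no running time for the test.

### 1.4 Paper outline

Section 2 states the problem. Section 3 treats rational bounds, then the general case. Section 4 deals with the order, and Section 5 with two applications. The proofs are in the appendices.

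### 1.5 Notations

We write $j^2=-1$, $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. Logarithms are natural. The frequency axis is the circle $\mathbf R\cup\{\infty\}$. The degree of a rational function is its number of poles on the Riemann sphere. The letter $C$ denotes absolute constants.

## 2 Problem statements

### 2.1 Filter design under magnitude and phase constraints

A *filter* is a real rational function $F$ with $F(0)>0$ and with no pole or zero in $\operatorname{Re}s\ge0$ or at infinity. Its phase is unwrapped, with $\arg F(0)=0$.

A *template* consists of four functions $L,U,\alpha,\beta$ on the frequency axis, with $L,U$ even and $\alpha(-\omega)=-\beta(\omega)$. Finitely many *edges* cut the axis into *bands*. We assume that on each band:

- $\log L$, $\log U$, $\alpha$ and $\beta$ are real, continuous and bounded;
- $L^2$, $U^2$, $e^{2j\alpha}$ and $e^{2j\beta}$ are rational in $\omega$.

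The *order* $d$ of the template is half the sum of the degrees of these rational functions over all bands, plus the number of edges.

A template without edges is called *rational*. For instance, take filters $W_1,W_2,W_3$ of orders $n_1,n_2,n_3$ and a constant $\theta$. Then $L=|W_1|$, $U=|W_2|$, $\alpha=\arg W_3-\theta$, $\beta=\arg W_3+\theta$ is a rational template with $d\le n_1+n_2+2n_3$.

**General problem formulation** *Given a template, decide whether some filter $F$, of any order, satisfies*
$$\forall\omega,\qquad L(\omega)<|F(j\omega)|<U(\omega),\qquad \alpha(\omega)<\arg F(j\omega)<\beta(\omega).\tag{1}$$
*At an edge, both one-sided limits of the bounds are imposed.*

**Remark** The formulas allowed on a band include those of [15]. Unlike [15], we require all four bounds at every frequency. A known rational factor, such as an integrator, can be divided out first.

The *margin* of a complex function $f=x+jy$ of the frequency is
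$$\mu(f)=\operatorname*{ess\,inf}_\omega\ \min\{\log U-x,\ x-\log L,\ \beta-y,\ y-\alpha\}.$$
Let $\mu^*$ be the supremum of $\mu(\log F)$ over all filters. Thus (1) is solvable if and only if $\mu^*>0$.

Let $\mu_0$ be the supremum of $\mu(f)$ over all continuous functions on the frequency axis. This *pointwise margin* ignores the gain-phase coupling, and $\mu^*\le\mu_0$. The template is *consistent* if $\mu_0>0$. Equivalently, the intervals in (1) are nonempty and their one-sided limits overlap at each edge.

A *response* is a bounded analytic function $f$ in $\operatorname{Re}s>0$ which is real on the real axis. It stands for $\log F$, with $F$ possibly nonrational. It is *optimal* if $\mu(f)\ge\mu^*$. A bound is *active* at a frequency if its term in the above minimum equals $\mu^*$. A frequency is a *switch* if no single bound is active on a whole neighborhood of it.

### 2.2 Bode relations

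A *Bode kernel* is a nonzero function $K$, analytic in $\operatorname{Re}s>0$, real on the positive real axis and integrable on the imaginary axis, such that
$$K(s)^2=P(s^2)/Q(s^2)$$
for coprime real polynomials $P,Q$. Its *degree* is $\deg Q$. These conditions force $\deg P\le\deg Q-2$ and, up to a constant, $Q(s^2)=\prod_k(s^2+\omega_k^2)$ with distinct $\omega_k>0$.

By Cauchy's theorem, every filter satisfies the *Bode relation*
$$\int_0^\infty\big(\operatorname{Re}K(j\omega)\,\log|F(j\omega)|-\operatorname{Im}K(j\omega)\,\arg F(j\omega)\big)\,d\omega=0.\tag{2}$$
Since $K(j\omega)$ is real or imaginary, (2) involves the magnitude on finitely many intervals and the phase on the others. For a complex number $v$, put
$$\sigma_\omega(v)=(\operatorname{Re}v)_+\log U-(\operatorname{Re}v)_-\log L+(\operatorname{Im}v)_-\,\beta-(\operatorname{Im}v)_+\,\alpha,$$
and define
$$J(K)=\int_0^\infty\sigma_\omega(K(j\omega))\,d\omega,\qquad \|K\|=\int_0^\infty|K(j\omega)|\,d\omega .$$
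Inserting the bounds in (2) gives
$$\mu^*\le J(K)/\|K\|.\tag{3}$$
A kernel with $J(K)\le0$ therefore proves that (1) has no solution.

## 3 Proposed approach to the joint design problem

### 3.1 Simplified formulation: rational templates

**Theorem 3.1** *Consider a rational template of order $d$. If it is consistent, then (i) and (ii) are equivalent.*

(i) *Some filter satisfies (1).*

(ii) *$J(K)>0$ for every Bode kernel of degree at most $d$.*

*Moreover, whenever $\mu^*<\mu_0$,*
$$\mu^*=\min\{J(K)/\|K\|:\ K\text{ a Bode kernel of degree at most }d\}.\tag{4}$$
*In that case the optimal response is unique and has at most $2d$ switches in $(0,\infty)$. For any minimizer $K$, it is given by*
$$f(s)=\frac{2s}{\pi K(s)}\int_0^\infty\frac{\sigma_\omega(K(j\omega))-\mu^*|K(j\omega)|}{s^2+\omega^2}\,d\omega.\tag{5}$$

**Proposition 3.1** *For every even $d\ge2$, there is a consistent rational template of order $d$ for which (1) has no solution, although $J(K)>0$ for every Bode kernel of degree at most $3d/4$.*

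**Proof** Both statements are proved in Appendix C.

**Computation** Problem (4) has fewer than $2d$ real unknowns, and its cost is a quotient of one dimensional integrals. Its size depends neither on the accuracy, nor on the pole locations, nor on the order that a filter would need. It is not a convex problem in the coefficients of $P$ and $Q$.

**Interpretation** The optimal response is a generalized ideal cutoff, which follows one bound at a time. A minimizing kernel tells which one. The upper magnitude, upper phase, lower magnitude or lower phase bound is active where $K(j\omega)/|K(j\omega)|$ equals $1$, $-j$, $-1$ or $j$ respectively.

### 3.2 General formulation

An edge is *nested* if, on crossing it, all four bounds jump strictly inward or all four jump strictly outward.

**Theorem 3.2** *Consider any template with $\mu^*<\mu_0$.*

(a) *The optimal response is unique. It is continuous inside each band, and some bound is active at each frequency there.*

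(b) *Its switches accumulate at every nested edge and nowhere else.*

(c) *$\mu^*=\inf J(K)/\|K\|$, the infimum being over all Bode kernels.*

(d) *The infimum is attained if and only if no edge is nested. Any minimizer then gives the optimal response by (5).*

**Proof** This is the subject of Appendix D.

**Corollary 3.1** *For a consistent template without nested edges, (1) is solvable if and only if $J(K)>0$ for all Bode kernels. For a consistent template with a nested edge, this equivalence fails exactly when $\mu^*=0$.*

**Proof** If $\mu^*>0$, use (3). If $\mu^*\le0$, then $\mu^*<\mu_0$, and (c) and (d) apply. ∎

**Remark** The behavior at a nested edge is a frequency domain counterpart of Fuller's chattering in optimal control [3]. It cannot occur at an edge where one of the four bounds is continuous.

## 4 Order of the filter

Assume that $\log L,\log U,\alpha,\beta$ are continuous on the whole axis and that $d\ge1$. Let $M\ge1$ bound their absolute values, and let $\Gamma$ be a Lipschitz constant for them in the variable $2\arctan\omega$. For $0<\varepsilon\le1$, put
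$$\Lambda=\log\frac{2(d+M+\Gamma)}{\varepsilon},\qquad D=d\Lambda(d+M\Lambda).$$

**Theorem 4.1** (a) *If the template is rational, some filter of order at most $Cd\Lambda(d+M+\Lambda)$ has margin at least $\mu^*-\varepsilon$.*

(b) *For any template with continuous bounds, order $CD^2\Lambda$ suffices. If moreover $\mu^*\le\mu_0-\varepsilon$, some Bode kernel of degree at most $CD$ has $J(K)/\|K\|\le\mu^*+\varepsilon$.*

**Proof** Appendix E combines the count of switches with rational approximation in the manner of Newman and Gonchar [14, 6].

## 5 Applications

Let $I(k)=\int_0^1[(1-x^2)(1-k^2x^2)]^{-1/2}dx$ and $k'=\sqrt{1-k^2}$. The Bode kernels of degree at most two are the nonzero real multiples of
$$K_0(s)=\big[(s^2+\omega_1^2)(s^2+\omega_2^2)\big]^{-1/2},\qquad0<\omega_1<\omega_2 .$$
Put $k=\omega_1/\omega_2$. On $(0,\omega_1)$, $(\omega_1,\omega_2)$ and $(\omega_2,\infty)$, the direction of $K_0(j\omega)$ is $1$, $-j$ and $-1$. The integrals of $\omega_2|K_0|$ over these intervals are $I(k)$, $I(k')$ and $I(k)$.

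### 5.1 Phase lead with nearly flat magnitude

Let $W(s)=(1+\nu s)/(\nu+s)$ with $\nu>1$, and let $a,b>0$. We want the phase of $W$ without its change of gain:
$$\forall\omega,\qquad \big|\log|F(j\omega)|\big|<a,\qquad|\arg F(j\omega)-\arg W(j\omega)|<b.$$
Here $d=2$, and $J(K_0)>0$ always holds. By Theorem 3.1, a filter exists if and only if $J(-K_0)>0$ for all $0<\omega_1<\omega_2$, that is,
$$\int_{\omega_1}^{\omega_2}\frac{\omega_2\,\arg W(j\omega)\,d\omega}{\sqrt{(\omega^2-\omega_1^2)(\omega_2^2-\omega^2)}}<2a\,I(k)+b\,I(k').$$

### 5.2 Gain cost of a lead filter

This example needs only the classical relation (2). The lead filter of [15, Section 5.2] must have its phase in $(69^\circ,71^\circ)$ on $(0.1,2)$, and in $(-1^\circ,7^\circ)$ below $0.003$ and above $100$. With $\omega_1=0.1$ and $\omega_2=2$, relation (2) gives
$$\max_\omega\log|F|-\min_\omega\log|F|>\frac{69\pi}{180}\,\frac{I(k')}{I(k)}\approx3.36,$$
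or about $29.2$ dB.

This value is the exact infimum. Take a multiple of $\int_0^sK_0$ whose constant phase on $(0.1,2)$ is just above $69^\circ$. Its gain range is just above the bound, and its phase stays in $[0^\circ,2^\circ]$ on the two outer bands. It is continuous up to the axis, hence a uniform limit of logarithms of filters. For comparison, the second order filter of [15], designed from the phase alone, has a gain ratio of $45.9$ dB between infinity and zero.

## 6 Conclusion

For consistent rational templates, the joint magnitude and phase problem with free order has an exact finite dimensional solution. Every impossible specification violates a Bode relation whose degree is at most the order of the template. For consistent piecewise rational templates, the relations remain complete except in the borderline case of Corollary 3.1.

Two questions remain open here: a bound on the degree of the exact kernel when there are edges, and a polynomial time method for (4).

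## A Duality and reflection

We work in the unit disc, with $z=(1-s)/(1+s)$, and write $z=e^{jt}$ on the circle. An analytic function is *symmetric* if its Taylor coefficients are real. With indices modulo 4, put
$$b_0=\log U,\quad b_1=\beta,\quad b_2=-\log L,\quad b_3=-\alpha,$$
$$B(t)=\{w:\ \operatorname{Re}(j^{-i}w)\le b_i(t)\text{ for all }i\}.$$
*Side $i$* of the box $B(t)$ is where the $i$-th inequality is an equality. Sides $i$ and $i+1$ meet at the corner $c_i=j^ib_i+j^{i+1}b_{i+1}$. For a consistent template, $\sigma_t(v)=\max_{w\in B(t)}\operatorname{Re}(vw)$.

On each band, $e_i=\exp(2j^ib_i)$ is rational in $z$, with no zero or pole on the closed band. Hence $b_i$ and $c_i$ continue analytically near each point of the closed band.

Put $g=(1-s^2)K/2$. Bode kernels then correspond to the nonzero symmetric $g\in H^1$ such that $g(0)=0$ and $g^2$ is rational and real on the circle. The poles of $g^2$ are simple and lie on the circle, and their number is twice the degree of $K$. Also $\int\sigma_t(g)\,dt=2J(K)$.

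Subtracting a constant from all the $b_i$ subtracts it from $\mu^*$, $\mu_0$ and $J(K)/\|K\|$. It changes neither the order nor the nested edges. When $\mu^*<\mu_0$, we may therefore *normalize* the template so that $\mu^*=0<\mu_0$.

We use the following classical facts on Hardy spaces, see [4].

- **(H1)** A measure which annihilates the disc algebra is $g\,dt$ with $g\in H^1$ and $g(0)=0$. A nonzero $H^p$ function is nonzero almost everywhere on the circle.
- **(H2)** Let $q$ be analytic with bounded imaginary part. Then $e^{\pm q}\in H^p$ for small $p>0$, and $\operatorname{Re}q$ has bounded mean oscillation on the circle. If $\operatorname{Im}q$ stays in an interval of length $l$ on an open arc, then $|e^{\pm q}|^p$ is locally integrable there for $p<\pi/l$.
- **(H3)** An $H^p$ function which is real and locally integrable on an open arc continues analytically across it.

By conformal mapping, these facts and the next lemma also apply in a half-disc, along its diameter.

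**Lemma A.1** *Let $G\in H^p$ with $p>0$.*

(a) *If $G\ge0$ on an open arc and $G^{1/2}$ is locally integrable there, then $G$ continues analytically across the arc.*

(b) *If $G$ is real on a punctured arc around $z_0$ and continues analytically across it, then $z_0$ is at worst a pole.*

**Proof** (a) This is a local form of the result of [13]. Write $G=\Theta O^2$ with $\Theta$ inner and $O$ outer. On the arc $\Theta O=\overline O$, so $O+\Theta O$ and $j(O-\Theta O)$ are real. Both continue by (H3), hence so does $G$.

(b) After reflection, $|G|^p$ is subharmonic and area integrable in a punctured neighborhood of $z_0$. The mean value inequality gives $|G(z)|^p=O(|z-z_0|^{-2})$. ∎

For a consistent template, an *extremal pair* $(f,g)$ consists of a symmetric $f\in H^\infty$ and a nonzero $g\in H^1$ such that, almost everywhere,
$$f\in B(t),\qquad\operatorname{Re}(gf)=\sigma_t(g).$$
Then $f\in\partial B(t)$ almost everywhere. Where $f$ is on side $i$ but not at a corner, $g=j^{-i}|g|$.

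**Lemma A.2** (a) *Let $\mu^*=0<\mu_0$. There is a unique optimal response $f$. It belongs to an extremal pair with $g$ symmetric and $g(0)=0$. A Bode kernel has $J(K)=0$ if and only if it forms an extremal pair with $f$, and then (5) holds.*

(b) *If $\mu^*>0$, an extremal pair exists.*

**Proof** First, $\mu^*$ is also the supremum of the margin over the disc algebra. Indeed, symmetrization does not decrease the margin, and for symmetric $f$ the function $e^f$ is a uniform limit of real polynomials in $z$.

Let $X$ consist of four copies of the disjoint union of the closed bands, so that $b=(b_i)$ is continuous on $X$. By consistency, there is a trigonometric polynomial $m$ with positive margin.

(a) No function $(b_i-\operatorname{Re}(j^{-i}f))_i$, with $f$ in the disc algebra, is strictly positive on $X$. The Hahn–Banach theorem gives a probability measure $(\lambda_i)$ on $X$ such that $\sum_ij^{-i}\lambda_i$ annihilates the disc algebra and $\sum_i\int b_i\,d\lambda_i\le0$. Average it with its mirror image. By (H1), $\sum_ij^{-i}\lambda_i=g\,dt$, with $g\in H^1$ symmetric and $g(0)=0$.

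If nonnegative measures $\nu_i$, not all zero, satisfy $\sum_ij^{-i}\nu_i=0$ on the circle, then
$$\sum_i\int b_i\,d\nu_i=\sum_i\int\big(b_i-\operatorname{Re}(j^{-i}m)\big)\,d\nu_i>0.$$
This shows that $g\ne0$. It also shows that the singular parts of the $\lambda_i$ contribute a nonnegative amount to $\sum_i\int b_i\,d\lambda_i$. The densities satisfy $\sum_ib_i\lambda_i'\ge\sigma_t(g)$. Hence $\int\sigma_t(g)\,dt\le0$.

A weak-star limit point of a maximizing sequence is an optimal response. Any optimal response satisfies
$$0=\int\operatorname{Re}(gf)\,dt\le\int\sigma_t(g)\,dt\le0,$$
so $(f,g)$ is extremal. For two optimal responses, $g(f_1-f_2)\in H^1$ has zero real part and vanishes at $0$. Thus $f_1=f_2$.

For a Bode kernel, the same chain of inequalities shows that $J(K)=0$ is equivalent to extremality. Formula (5) is then the Schwarz formula recovering $Kf$, an $H^1$ function of the half-plane, from its real part.

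(b) Maximize $\operatorname{Re}f(0)$ over the disc algebra, subject to $f\in B(t)$. Let $V$ be the supremum. The constraints are strictly feasible, so there are Lagrange multipliers $\lambda_i\ge0$ such that $\sum_ij^{-i}\lambda_i$ represents evaluation at $0$ and $\sum_i\int b_i\,d\lambda_i=V$. As above, this measure is $g\,dt$ with $g\in H^1$ nonzero, and $\int\sigma_t(g)\,dt\le V$. A weak-star limit point $f$ of a symmetric maximizing sequence has $\int\operatorname{Re}(gf)\,dt=V$, so $(f,g)$ is extremal. ∎

## B Extremal pairs inside a band

Let $(f,g)$ be an extremal pair, and let $m$ be a trigonometric polynomial with positive margin.

**Lemma B.1** *The function $f-m$ is bounded away from zero in an annulus $r<|z|<1$.*

**Proof** Choose $N$ such that $z^Nm$ is a polynomial. Write $z^N(f-m)=\Theta O$ with $\Theta$ inner and $O$ outer. Since $f\in\partial B(t)$, $|O|$ is bounded below on the circle, hence in the disc. It remains to prove that $\Theta$ is a finite Blaschke product.

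Otherwise $H^2\ominus\Theta H^2$ has infinite dimension. Its reproducing kernels are bounded and span a dense subspace. It therefore contains a bounded function $x\ne0$ divisible by $z^N$. Since $\Theta\bar x\in zH^\infty$, the function
$$g(f-m)|x|^2=g\,O\,(z^{-N}x)(\Theta\bar x)$$
has zero integral on the circle. But $m$ is interior to the box, so $\operatorname{Re}(g(f-m))>0$ almost everywhere. This is a contradiction. ∎

**Lemma B.2** *The function $f$ extends continuously to each open band, and $f(t)\in\partial B(t)$ at every point there.*

**Proof** Fix $z_0=e^{jt_0}$ in an open band. For $z$ near $z_0$, let $\wp_z$ be the Weierstrass function with periods $2(b_0+b_2)(z)$ and $2j(b_1+b_3)(z)$. For $z=e^{jt}$, the map $w\mapsto\wp_z(w-c_2(z))$ sends $B(t)$ homeomorphically onto the closed lower half-plane, infinity included. Let $\xi$ be its value at $z=z_0$, $w=m(z_0)$, and put
$$T(z,w)=\frac{\wp_z(w-c_2(z))-\xi}{\wp_z(w-c_2(z))-\bar\xi}.$$
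This function is holomorphic near $\{z_0\}\times B(t_0)$, and on that set it vanishes only at $w=m(z_0)$. For $t$ near $t_0$, $T(e^{jt},\cdot)$ is a homeomorphism of $B(t)$ onto the closed unit disc.

By the Poisson formula, the cluster values of $f$ at $e^{jt}$ lie in $B(t)$. With Lemma B.1, it follows that $E(z)=T(z,f(z))$ is analytic, bounded and bounded away from zero in a one-sided neighborhood of $z_0$. The bounded harmonic function $\log|E|$ vanishes almost everywhere on the arc. Hence $E$ continues analytically across the arc, with $|E|=1$ on it.

A cluster value $w$ of $f$ at $e^{jt}$ satisfies $T(e^{jt},w)=E(e^{jt})$. It is therefore unique and lies on $\partial B(t)$. ∎

Call $f$ *exceptional* if $f\equiv c_i$ on some arc. Assume for the rest of this appendix that it is not.

A *hit* of corner $i$ is a point $t_1$ of an open band where $f=c_i$. On the circle, the function
$$\varphi_i=j^{-i}(c_i-f)$$
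takes values in the closed first quadrant. It is imaginary on side $i$ and real on side $i+1$.

Near a hit, $\varphi_i^2$ is real on the circle, so it continues analytically, with a zero of some order $n$. In particular, hits are isolated in the open band. In a suitable conformal coordinate $\zeta$, real and increasing along the circle, with $\operatorname{Im}\zeta>0$ inside the disc,
$$\varphi_i=e^{j\theta_0}\zeta^{n/2}.\tag{6}$$
Both $\theta_0$ and $\theta_0+n\pi/2$ belong to $\{0,\pi/2\}$ modulo $2\pi$. This leaves two possibilities.

- The hit is *simple*: $n=1$. Then $\theta_0=0$, and $f$ passes from side $i$ to side $i+1$ as $t$ increases.
- The hit is *multiple*: $n\ge3$, with $\theta_0=\pi/2$ if $n=3$. By (6), for every small $\eta>0$, $\varphi_i$ takes both values $-\eta$ and $-j\eta$ at points of the disc close to the hit.

**Lemma B.3** *If $f$ is not exceptional, $g^2$ is real on the circle and continues meromorphically across each open band. Its poles there are simple and occur only at multiple hits. It vanishes at every simple hit.*

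**Proof** Between hits, $f$ stays on one side $i$, so $j^ig\ge0$ and $g$ continues analytically by (H3). At a hit, Lemma A.1(b) shows that $g^2$ has an integer order $n'$, and $n'\ge-1$ because $g$ is integrable.

At a simple hit, $\arg g$ is $-(i+1)\pi/2$ for $\zeta>0$ and $-i\pi/2$ for $\zeta<0$. Thus $n'\equiv1$ modulo 4, which forces $n'\ge1$. ∎

## C Proofs of Theorem 3.1 and Proposition 3.1

**Lemma C.1** *For an extremal pair of a consistent rational template of order $d$, the function $f$ is not exceptional and has at most $4d$ hits. The function $g^2$ is rational, with at most $2d$ poles.*

**Proof** If $f\equiv c_i$ on an arc, then $e^{2f}=e_ie_{i+1}$, and $f=c_i$ on the whole circle. But $f$ is real at $z=1$, whereas $\alpha<0<\beta$ there. So $f$ is not exceptional.

Let $2d_i$ be the degree of $e_i$, so that $\sum_id_i=d$. On the circle, $e_i$ is positive or unimodular, and its winding number is zero. By reflection symmetry, it has $d_i$ zeros and $d_i$ poles in the disc.

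Put $\Psi=\exp(2\varphi_i)$ if $i$ is even, and $\Psi=\exp(-2j\varphi_i)$ if $i$ is odd. In both cases
$$\Psi=\big(e_ie_{i+1}e^{-2f}\big)^{\pm1},\qquad|\Psi|\ge1\ \text{ on the circle}.$$
Thus $\Psi$ is meromorphic in the disc, continuous up to the circle, and has at most $d_i+d_{i+1}$ zeros. By Rouché's theorem, the equation $\Psi=e^{-2\eta}$ has the same number of solutions for every $\eta>0$.

For small $\eta$, this equation has a solution close to each multiple hit of corner $i$. Hence corner $i$ has at most $d_i+d_{i+1}$ multiple hits, and there are at most $2d$ in total.

By Lemma B.3 and reflection, $g^2$ is rational with at most $2d$ poles. It then has at most $2d$ zeros, so there are at most $2d$ simple hits. ∎

**Proof of Theorem 3.1** Suppose that $\mu^*<\mu_0$ and normalize. By Lemma C.1, the function $g$ of Lemma A.2(a) gives a Bode kernel of degree at most $d$ with $J(K)=0$. With (3), this proves (4). Uniqueness and (5) follow from Lemma A.2(a). Every switch is a hit, so by symmetry at most $2d$ switches lie in $(0,\infty)$.

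Now let the template be consistent. Statement (i) implies (ii) by (3). If (i) fails, then $\mu^*\le0<\mu_0$, and (4) shows that (ii) fails. ∎

**Proof of Proposition 3.1** Take the template of Section 5.1 with $a=b=1$, so that $\mu_0=1$. If $\mu^*$ were $1$, a weak-star limit would give a response with zero real part and nonconstant imaginary part, which is impossible. So $\mu^*<\mu_0$, and we normalize.

Theorem 3.1 gives an extremal pair $(f,g)$ whose kernel is a multiple of some $K_0$. Thus $g^2$ has four poles and $z/g$ is bounded.

Substitute $z^n$ for $z$ in the template. The new template is consistent and has order $d=2n$. Substituting in the filters gives $\mu^*\ge0$, and the kernel $g(z^n)$ gives $\mu^*\le0$. Hence (1) has no solution, and $f(z^n)$ is the optimal response.

Let $\tilde g$ correspond to a Bode kernel with $J\le0$. By (3) and Lemma A.2(a), it has the same argument as $g(z^n)$ almost everywhere. The quotient $r=\tilde g/g(z^n)$ is nonnegative on the circle, and $z^{n-1}r\in H^1$. So $r$ is a nonnegative trigonometric polynomial of degree at most $n-1$, with at most $n-1$ distinct zeros on the circle.

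Consequently $\tilde g^2$ has at least $4n-(n-1)$ poles. The degree of the kernel is at least $(3n+1)/2>3d/4$. ∎

## D Proof of Theorem 3.2

Normalize, and take the pair $(f,g)$ of Lemma A.2(a). That lemma and Lemma B.2 prove (a).

When studying an edge, we shift $t$ so that the edge is at $t=0$. The superscripts $-$ and $+$ denote the data on its left and on its right, each continued analytically across $0$.

**Step 1: the exceptional case.** Suppose that $f$ is exceptional. Then $e^{2f}$ is rational. Since $f$ is bounded, it is analytic on the closed disc. A finite symmetric set of points therefore cuts the circle into arcs on which the set of active bounds is constant. In particular there are finitely many switches. We now build a Bode kernel with $J=0$.

Choose $\theta=\arg g$ equal to $-i\pi/2$ on the arcs where only side $i$ is active, and in $[-(i+1)\pi/2,-i\pi/2]$ on the arcs where $f=c_i$. On the former arcs, put $\tilde\theta=\theta$. On each of the latter, put $\tilde\theta=-(i+1)\pi/2$ on the first half and $\tilde\theta=-i\pi/2$ on the second half.

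Let $q,\tilde q$ be analytic, with bounded imaginary parts having boundary values $\theta,\tilde\theta$, and with $\operatorname{Re}q(0)=\operatorname{Re}\tilde q(0)$. The function $G=ge^{-q}$ is nonnegative on the circle. By (H2) and the Cauchy–Schwarz inequality, $G^{1/2}$ is locally integrable on each open arc. By Lemma A.1, $G$ is rational, with no pole on the open arcs. The function $e^{2\tilde q}$ is also rational, because $\tilde\theta$ is a step function with values in $(\pi/2)\mathbf Z$.

Put $\tilde g=Ge^{\tilde q}$. It vanishes at $0$, and it is symmetric because $\tilde\theta-\theta$ is odd. Its square is rational and real on the circle, with at most simple poles at the midpoints of the arcs.

Just before a cut point $\tilde\theta-\theta\ge0$, and just after it $\tilde\theta-\theta\le0$. By the conjugate Poisson formula, $\operatorname{Re}(\tilde q-q)$ is bounded above along the radius ending at that point. On this radius,
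$$|\tilde g|=O(|g|)=o\big(1/(1-|z|)\big),$$
so $\tilde g^2$ has at most a simple pole there too. Thus $\tilde g\in H^1$, and it corresponds to a Bode kernel. By the choice of $\tilde\theta$, the pair $(f,\tilde g)$ is extremal.

**Step 2: nested edges.** At a nested edge, we claim that $f$ cannot stay on a single side $i$ just after the edge and on a single side $l$ just before it.

Suppose that it does. If the two sides are parallel, $\operatorname{Re}(j^{-i}f)$ is piecewise Lipschitz near $0$ and has a jump. The jump follows from nestedness when $l=i$, and from consistency when $l=i+2$. The conjugate function is then unbounded, which is impossible.

If the sides are perpendicular, put $\psi=j^ib_i^++j^lb_l^--f$. Then $\psi^2$ is bounded and real on the circle near $0$, with opposite signs on the two sides. It continues analytically and vanishes at $0$. So $f$ has a limit at $0$, which lies on both $\partial B^+(0)$ and $\partial B^-(0)$. These boundaries are disjoint, and the claim is proved.

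Consequently, if there is a nested edge, then $f$ is not exceptional and its switches accumulate at that edge. Moreover, no Bode kernel is extremal with $f$, since its argument is a constant multiple of $\pi/2$ on each side of the edge.

**Step 3: the other edges.** Let $f$ be nonexceptional and let the edge be not nested. We prove that hits do not accumulate at it. Any statement proved on the right of all such edges also holds on the left, by the symmetry $\omega\mapsto-\omega$. We work in a small half-disc centered at the edge.

By Lemma B.1, $\log(f-m)$ is analytic there, with bounded real part. Let $\vartheta$ be its imaginary part.

*(3.1) A criterion.* Fix $i$ and put $\varphi=j^{-i}(c_i^+-f)$. Suppose that, on the left of the edge, $\varphi$ either stays in a fixed closed half-plane bounded by a line through $0$, or is nonzero with a bounded continuous argument. We show that multiple hits of corner $i$ do not accumulate on the right.

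Choose $\arg\varphi$ in $[0,\pi/2]$ on the right. On the left, choose it in an interval of length $\pi$, or continuous, according to the case. Let $q$ be analytic with bounded imaginary part, equal to this argument on the diameter.

The function $G=\varphi e^{-q}$ is not identically zero and is nonnegative on the diameter. By (H2) and Lemma A.1, it is analytic across the punctured diameter and meromorphic at $0$. So its zeros do not accumulate at $0$.

On the right, $|e^{-q}|=G/|\varphi|$ is locally integrable by (H2). At a multiple hit $t_1$ we have $|\varphi|=O(|t-t_1|^{3/2})$, so $G(t_1)=0$. This proves the criterion.

*(3.2) When the criterion applies.* The four analytic functions $b_l^--\operatorname{Re}(j^{-l}c_i^+)$ have constant signs, possibly zero, on a small interval to the left of $0$. If one of them is nonpositive, $\varphi$ stays in a half-plane there and (3.1) applies.

Otherwise $c_i^+(t)$ is interior to $B^-(t)$ on that interval, and we call corner $i$ *enclosed*. In this case $f-c_i^+$ and $f-m$ lie in a common open half-plane at each $t$, so their quotient is never negative. Thus (3.1) still applies, provided that $\vartheta$ is bounded on the left.

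*(3.3) No backward turns.* On each side of the edge, let $\tau(t)\in\mathbf R$ be a continuous lift of the position of $f(t)$ on $\partial B(t)$. We take it affine along the sides of the box, with $\tau\equiv i$ modulo 4 at $c_i$. Then $\vartheta-\pi\tau/2$ is bounded.

A *drop* is an interval $[t',t'']$, on one side of the edge, with $\tau(t'')\le\tau(t')-6$. At a simple hit, $\tau$ crosses an integer upward. Hence, for each $i$, a drop contains a multiple hit of corner $i$. It also contains an interval on which $f$ runs along side $i$ from $c_i$ to $c_{i-1}$.

Suppose that every interval $(0,\rho)$ contains a drop. By (3.1) and (3.2), all four corners are enclosed, so $B^+(0)\subset B^-(0)$. Since the edge is not nested, some $b_i$ is continuous at $0$, hence Lipschitz near $0$.

Let $w$ be the Schwarz integral of $b_i$ in the disc, so that $\operatorname{Re}w=b_i$ on the circle. It is continuous near the edge. The function $p=w-j^{-i}f$ has nonnegative real part in the disc, and $\operatorname{Re}p=0$ on any interval where side $i$ is active. By reflection and the Cauchy–Riemann equations, $\operatorname{Im}p$ is nonincreasing in $t$ on such an interval.

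However, when $f$ runs from $c_i$ to $c_{i-1}$, $\operatorname{Im}(j^{-i}f)$ goes from $b_{i+1}$ to $-b_{i-1}$. As the run approaches the edge, the increment of $\operatorname{Im}p$ tends to $b_{i+1}^+(0)+b_{i-1}^+(0)>0$. This is a contradiction. So there is no drop near the edge on the right, nor on the left.

*(3.4) $\vartheta$ is bounded.* Without drops, as $t\uparrow0$, $\vartheta$ is either bounded or tends to $+\infty$. As $t\downarrow0$, it is either bounded or tends to $-\infty$. By (H2), its means over $(-\rho,0)$ and $(0,\rho)$ differ by a bounded amount. Hence it is bounded on both sides.

By (3.1) and (3.2), multiple hits do not accumulate at the edge. By Lemmas B.3 and A.1(b), $g^2$ is meromorphic at the edge. Simple hits are zeros of $g^2$, so they do not accumulate there either.

**Step 4: proof of (b) and (d).** Steps 1 to 3 prove (b), since hits are isolated inside the bands.

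Suppose that no edge is nested. If $f$ is not exceptional, $g^2$ is meromorphic near the whole circle and real on it, hence rational. If $f$ is exceptional, use $\tilde g$ from Step 1. In both cases a Bode kernel has $J=0$. Step 2 gives the converse, and Lemma A.2(a) gives (5).

**Step 5: proof of (c).** Every continuous real function on the circle is a uniform limit of functions $\log|R|$, and also of functions $\arg R$, where $R$ is a polynomial without zeros in the closed disc. In the first case, $R$ can be taken real if the function is even. So there are uniformly bounded rational templates with $b_i^{(n)}\ge b_i$ and $b_i^{(n)}\to b_i$ off the edges.

Their pointwise margins are at least $\mu_0>0$. The argument giving (3), followed by dominated convergence, shows that their best margins satisfy
$$0\le\mu_n^*\le\frac{\int\sigma^{(n)}_t(g)\,dt}{\int(|\operatorname{Re}g|+|\operatorname{Im}g|)\,dt}\longrightarrow0.$$
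For large $n$, (4) gives a Bode kernel $K_n$ with $J(K_n)\le J^{(n)}(K_n)=\mu^*_n\|K_n\|$. With (3), this proves (c). ∎

## E Proof of Theorem 4.1

**Lemma E.1** *Let $\Sigma$ have at most $8d$ points, and put $\rho(z_0)=\min\{1,\operatorname{dist}(z_0,\Sigma)\}$. Let $w$ be analytic and bounded by $A\ge1$ on the union of the unit disc and the discs $|z-z_0|<\rho(z_0)/2$, $|z_0|=1$. For $0<\delta<1/2$, there is a rational function $R$, with no zero or pole in $|z|\le1$, such that*
$$|\log R(z)-w((1-\delta)z)|\le\delta\quad(|z|\le1),\qquad\deg R\le Cd\log\frac1\delta\,\Big(A+\log\frac d\delta\Big).$$
*If $w$ is symmetric, $\log R$ can be taken symmetric.*

**Proof** Put $\tilde\rho=\rho+\delta$. The function $w((1-\delta)z)$ is analytic and bounded by $A$ on each disc $|z-z_0|<\tilde\rho(z_0)/16$, as one sees by treating the cases $\rho\ge8\delta$ and $\rho<8\delta$ separately.

Cut the Lipschitz contour $z_0\mapsto z_0(1+\tilde\rho(z_0)/32)$ into arcs whose lengths $l_k$ are at most one eighth of their distances to the unit disc. This takes
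$$N\le C\int\frac{dt}{\tilde\rho}\le Cd\log\frac1\delta$$
arcs. Cauchy's formula writes $w((1-\delta)z)$ as the sum of the integrals $w_k$ over these arcs.

Choose $a_k$ on the $k$-th arc and put $x=2l_k/(z-a_k)$. Then $w_k$ is analytic and bounded by $A$ for $|x|\le1$, and the unit disc lies in $|x|\le1/4$. On the unit disc, the Taylor polynomial of degree $n$ of $e^{w_k}$ in $x$ has relative error at most $e^{2A}4^{-n}$. Take $n=\lceil C(A+\log(N/\delta))\rceil$, and let $R$ be the product of these polynomials.

For symmetric $w$, apply this to $w/2$ with half the error, and multiply $R(z)$ by $\overline{R(\bar z)}$. ∎

In both parts of the theorem we take $\delta=(\varepsilon/(C(1+\Gamma)))^2$ with $C$ large, so that $\log(1/\delta)=O(\Lambda)$. On the circle of radius $1-\delta$, the Poisson integral of $b_i$ differs from $b_i$ by $O(\Gamma\sqrt\delta)$.

**Proof of (a)** Subtract $\mu^*-\varepsilon/2$ from the $b_i$; note that $|\mu^*|\le M$. By Lemmas A.2(b) and C.1, the new template has an extremal pair whose $f$ has at most $4d$ hits.

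Let $\Sigma$ consist of these hits and of the finite zeros and poles of the $e_i$. On each disc of Lemma E.1, factoring $e_i$ gives $|b_i|\le C(M+d)$. One side $i$ is active on the arc of the circle inside that disc. So $f$ continues to the disc by
$$j^{-i}f(z)=2b_i(z)-\overline{j^{-i}f(1/\bar z)}.$$
These continuations agree, because two overlapping discs have a connected intersection which meets the unit disc.

Apply Lemma E.1 with $A=C(M+d)$. Since $\operatorname{Re}(j^{-i}f)$ is at most the Poisson integral of $b_i$, replacing $f(z)$ by $f((1-\delta)z)$ costs at most $\varepsilon/4$ in margin. Passing to $\log R$ costs at most $\delta\le\varepsilon/4$. So $R$ is the required filter.

**Proof of (b)** The Schwarz integral $w_i$ of $b_i$ is bounded by $CM\log(2+\Gamma)$. It continues across the bands by the same reflection formula. Let $\Sigma$ consist of the edges and of the finite zeros and poles of all the rational pieces. For $i=0,1,2$, apply Lemma E.1 to $j^iw_i$ with $A=C(d+M\Lambda)$. This gives functions $R_i$ of degree at most $CD$.

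Put $b_i'(t)=\operatorname{Re}\big(j^{-i}\log R_i((1-\delta)e^{jt})\big)$ for $i=0,1,2$, and $b_3'(t)=b_1'(-t)$. This is a rational template of order at most $CD$, within $\varepsilon/4$ of the given one. By Cauchy's estimate, its Lipschitz constant is at most $CA/\delta$.

Its best and pointwise margins differ from $\mu^*$ and $\mu_0$ by at most $\varepsilon/4$. Part (a), with accuracy $\varepsilon/2$, gives a filter of order at most $CD^2\Lambda$ whose margin for the original template is at least $\mu^*-\varepsilon$.

Finally, if $\mu^*\le\mu_0-\varepsilon$, formula (4) applies to the new template. It gives a Bode kernel of degree at most $CD$ with $J(K)/\|K\|\le\mu^*+\varepsilon/2$ for the original template. ∎
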